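# Sparsely Activated Random Threshold Loops Are Learnable without Chain of Thought, but Untying Either End Defeats Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought (CoT) makes a deep network easy to learn by revealing its hidden states. We show that, in one family of random networks, weight sharing can replace CoT, provided that the sharing reaches both ends of the network. The targets are threshold networks of width $d$ with dense Gaussian weights and $T\le d^{1/10}$ hidden layers. About $d^{\gamma}$ input bits, and about as many neurons per layer, are active, for a fixed $\gamma\in(0,1/10]$. Each example shows a random input and four random output coordinates to $O(\log d)$ bits.

If all layers share one matrix, a polynomial-time statistical query algorithm recovers it, with an exponent independent of $T$. The algorithm reconstructs the entire hidden chain on almost every input, including at loop counts absent from the data. If only the first or only the last layer has its own weights, and $T$ exceeds an absolute constant, every statistical query algorithm needs $d^{\Omega(\min\{T,\,d^{\gamma/3}\})}$ queries or the reciprocal tolerance. Thus one unshared module, of the kind that distinguishes the AlgoFormer from a vanilla loop, can raise the cost of learning from polynomial to $\exp(d^{\Omega(1)})$.

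## 1 Introduction

Looped transformers apply one block many times (Giannou et al., 2023; Yang et al., 2024). The AlgoFormer of Gao et al. (2025) adds an unshared module on each side of the loop, a layout also used in recurrent-depth language models (Geiping et al., 2025). Gao et al. attribute its performance partly to the shared structure making learning easier, but their theorems concern only representation. One of their tasks, taken from Li et al. (2023), is to learn a random multilayer perceptron (MLP) from a prompt. They solve it when the prompt displays every hidden state. This suggests a question:

*If a deep target has a looped structure, can it be learned efficiently without its hidden states, and what do the pre- and post-modules change?*

Existing results do not answer this question. Work on looped models covers statistical rates (Tian and Shen, 2026) and training on particular tasks (Gatmiry et al., 2024; Yang et al., 2026). Joshi et al. (2025) show that iterated linear thresholds are easy to learn with CoT and cryptographically hard without it, so sharing does not help in the worst case.

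For random networks, Daniely et al. (2023) give a polynomial-time approximation scheme at constant depth, based on low-degree approximation. Fiedler et al. (2023) recover products of weight matrices from actively sampled Hessians. At depth $\omega(\log d)$, untied random networks with sign and related activations are hard for statistical queries (Das et al., 2020; Agarwal et al., 2021). The closest positive result is that of Arora et al. (2014). They learn sparsely connected random threshold networks of small depth from their outputs, one layer at a time.

In this paper, we answer the question for densely connected, sparsely activated random threshold networks of depth at most $d^{1/10}$.

- A fully looped network is learnable in polynomial time (Theorem 3.1).
- The same network with an unshared first or last layer is hard for statistical queries once it is deep enough (Theorem 3.2).
- The looped network has almost no correlation with any nonconstant low-degree polynomial of its input (Theorem 4.1). To our knowledge, Theorem 3.1 is the first efficient learner for random networks in this regime.
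- Unknown Gaussian input and output embeddings preserve learnability when they are tied, and restore the lower bound when they are independent (Theorem 4.2).

The separation does not come from counting parameters. The easy target has $d^2$ real parameters, and a hard one has $2d^2$.

## 2 Motivation and Proposed Method

### 2.1 Preliminaries

Fix $\gamma\in(0,1/10]$. Put $k=d^\gamma$ and $p=k/d$, and define $\theta$ by $\Pr(g>\theta)=p$ for a standard Gaussian $g$. A layer with weights $W\in\mathbb R^{d\times d}$ normalizes its input, multiplies it by $W$ and thresholds the result:

$$
G_W(s)_i=\mathbf 1\big[(Ws)_i>\theta\|s\|_2\big],\qquad s\in\{0,1\}^d .
$$

For $1\le T\le d^{1/10}$, the network computes

$$
s^0=x,\qquad s^t=G_{W_t}(s^{t-1})\quad(1\le t\le T),\qquad z(x)=W_{T+1}s^T. \tag{1}
$$

Its chain of thought is $(s^1,\dots,s^T)$. The input has law $\nu_0=\mathrm{Bernoulli}(p)^{\otimes d}$.

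An **example** is a triple $(x,I,y)$. Here $I\in[d]^4$ is uniform, and $y$ lists the coordinates of $z(x)$ indexed by $I$. They are clipped to $[-d^2,d^2]$ and rounded to multiples of $d^{-B}$, where $B$ is a sufficiently large absolute constant.

A **statistical query** of tolerance $\tau$ is a function $\varphi(x,I,y)\in[-1,1]$. The oracle may return any number within $\tau$ of its expectation (Kearns, 1998).

### 2.2 Algorithmic Structures of the Target

A **sharing pattern** specifies which of $W_1,\dots,W_{T+1}$ are equal. Distinct matrices are independent and have i.i.d. standard Gaussian entries. The three architectures compared by Gao et al. correspond to these patterns.

| Structure | Sharing pattern |
|---|---|
| Vanilla loop | $W_1=\dots=W_{T+1}=W$ |
| AlgoFormer | $W_2=\dots=W_T$, with $W_1$ and $W_{T+1}$ unshared |
| Standard | all matrices unshared |

With CoT, all three are easy to learn: each neuron is a halfspace in the normalized previous state and can be fitted by linear programming. From here on, no hidden state is revealed.

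### 2.3 Learning Strategy

Depth erases the low-order dependence of $z$ on $x$, so our learner ignores $x$ and studies the law of $z=Ws^T$. Unmixing this vector gives the columns of $W$, but only as an unordered set. In a loop the order is essential, because it says which neuron feeds which column at the next iteration. The learner therefore has three steps.

1. **Recover the columns.** For $a=1,2$, regress $z_a$ on the quadratic monomials of $z$, obtaining $z_a=z^\top Q_az$ with $Q_a$ symmetric. The eigenvectors of $Q_2^{-1}Q_1$, suitably scaled, form a matrix $\widehat W\approx W\Pi$ for an unknown permutation matrix $\Pi$.
2. **Measure the hidden correlations.** Compute the pair correlations of $\widehat W^{-1}z$, which is the last hidden state with its neurons permuted.
3. **Close the loop.** The last hidden state was produced by $W$ as well, so these correlations are nearly proportional to a permuted copy of $WW^\top$. The unpermuted copy is known, since $\widehat W\widehat W^\top\approx WW^\top$. Match the rows of the two matrices by their $\lceil\log d\rceil$ largest off-diagonal entries. This determines $\Pi$.

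Step 1 adapts algebraic separation of binary sources (van der Veen, 1997) and simultaneous diagonalization (Leurgans et al., 1993). Matching by row statistics is related to the method of Ding et al. (2021). Exploiting identical consecutive rounds is the idea behind slide attacks on block ciphers (Biryukov and Wagner, 1999). The main analytical difficulty here is that the same random matrix is reused polynomially many times.

## 3 Learnability

Throughout, "with high probability" means with probability $1-o(1)$ as $d\to\infty$, over the weights and any randomness in the data or the learner.

### 3.1 The Vanilla Loop

**Theorem 3.1.** *Consider network (1) with $W_1=\dots=W_{T+1}=W$ and $1\le T\le d^{1/10}$. There are an absolute constant $C$ and an algorithm that runs in time $d^C$ and uses either $d^C$ examples or $d^C$ statistical queries of tolerance $d^{-C}$. It reads no inputs $x$ and does not need $T$. With high probability, it returns a matrix $\widetilde W$ with $\|\widetilde W-W\|_2\le d^{-20}$.*

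*Moreover, with high probability, the following holds for all $x$ outside a set of $\nu_0$-measure $d^{-4}$, and simultaneously for all $t\le d^{1/10}$. Iterating $G_{\widetilde W}$ from $x$ reproduces $s^t=G_W^t(x)$ exactly, and $\widetilde Ws^t$ is within $d^{-19}$ of $Ws^t$ and has the same signs.*

**Remarks.** The proof is in Appendix A.2. Data from one loop count yield the chain of thought at every loop count up to $d^{1/10}$. The value of $T$ is needed only to select which output to report. The algorithm uses only the moments of $z$ of order at most four.

### 3.2 Loops with a Pre- or Post-Layer

Define

$$
j=\min\big\{T,\ \lfloor k^{1/3}/2\rfloor\big\}. \tag{2}
$$

**Theorem 3.2.** *Consider network (1) with $T\le d^{1/10}$ and any sharing pattern in which $W_1$ or $W_{T+1}$ is unshared. Suppose that $j\ge j_0$, an absolute constant. Let an algorithm make at most $d^{j/10}$ statistical queries of tolerance at least $d^{-j/10}$ and return $h:\{0,1\}^d\to\{\pm1\}$. There is a valid oracle for which, with high probability,*

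$$
\Pr_{x\sim\nu_0}\big[h(x)=\operatorname{sign}z_1(x)\big]\le\tfrac12+o(1).
$$

*The same holds if $y$ is replaced by any function of $z(x)$ and $I$ that takes at most $d^{j/20}$ values.*

**Remarks.** The proof is in Appendix A.3. The theorem covers the AlgoFormer and standard patterns. It is superpolynomial whenever $T\to\infty$, and reaches $\exp(d^{\Omega(1)})$ at $T\ge k^{1/3}$. On the vanilla loop, Theorem 3.1 predicts the same bit from the same kind of queries with accuracy $1-d^{-4}$.

An unshared end lets the network absorb a secret permutation of its input coordinates. The proof shows that this permutation alone defeats the learner, even if all the weights are otherwise revealed. The unshared layers thus play a role like that of the whitening keys of Even and Mansour (1997).

## 4 Extensions and Further Analysis

### 4.1 Beyond Low-Degree Approximation

One might suspect that the vanilla loop is easy because sharing makes it close to a shallow function. The next theorem rules out this explanation for low-degree polynomials.

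**Theorem 4.1.** *Consider network (1) with $T\le d^{1/10}$ and any sharing pattern. Fix $\psi:\mathbb R^d\to[-1,1]$ and put $F(x)=\psi(z(x))$. Let $F_{\mathrm{low}}$ be the projection of $F-\mathbb E_xF$, in $L^2(\nu_0)$, onto the polynomials of degree at most $j/10$. For large $d$, the expectation of $\|F_{\mathrm{low}}\|^2$ over the weights is at most $d^{-j/4}$.*

**Remarks.** The proof is in Appendix A.4. For deep loops, polynomial regression of any fixed degree does essentially no better than a constant. This is the method behind the approximation scheme of Daniely et al. (2023).

### 4.2 Tied and Untied Embeddings

Now place the vanilla loop between two linear modules. Let $E$ and $E'$ be unknown $d\times d$ standard Gaussian matrices, independent of $W$. An example shows $Ex$ in place of $x$, and coordinates of $E'z$ in place of those of $z$. The pre-module is therefore $E^{-1}$ and the post-module is $E'$.

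**Theorem 4.2.** *Let $T\le d^{1/10}$.*

*(i) If $E'=E$, a polynomial-time algorithm, given $T$, returns with high probability a predictor of $Ez(x)$ from $Ex$ whose error is at most $1/d$ outside a set of measure $d^{-4}$. It uses polynomially many examples, or polynomially many statistical queries of inverse polynomial tolerance.*

*(ii) If $E$ and $E'$ are independent and $j\ge j_0$, the conclusion of Theorem 3.2 holds for $\operatorname{sign}(E'z)_1$.*

**Remarks.** The proof is in Appendix A.5. The learner need not know the coordinates in which the loop operates, as long as the input and output use the same ones. This parallels the practice of tying input and output embeddings (Press and Wolf, 2017).

## 5 Conclusion and Discussion

In the ensemble studied here, a looped structure makes the hidden chain of thought recoverable in polynomial time from final outputs alone. A single unshared layer at either end removes this advantage for all statistical query algorithms.

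The results have three main limitations.

First, the loop body is one sparsely activated threshold layer, repeated at most $d^{1/10}$ times. We do not treat attention, multilayer bodies, or the dense leaky ReLU activations used by Gao et al.

Second, the theorems concern the structure of the target. The learner is a moment method. We do not show that gradient descent, or a trained transformer, finds it.

Third, the lower bound is for statistical queries and for labels with a limited number of values. It does not cover arbitrary algorithms or examples that display the whole output vector.

## References

- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
- A. Biryukov, D. Wagner. Slide attacks. FSE, 1999.
- C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. Ann. Sci. ENS, 2020.
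- A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.
- A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of random deep networks. SODA, 2020.
- J. Ding, Z. Ma, Y. Wu, J. Xu. Efficient random graph matching via degree profiles. Probab. Theory Related Fields, 2021.
- A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.
- S. Even, Y. Mansour. A construction of a cipher from a single pseudorandom permutation. J. Cryptology, 1997.
- C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights. Appl. Comput. Harmon. Anal., 2023.
- Y. Gao et al. AlgoFormer: An efficient transformer framework with algorithmic structures. TMLR, 2025. arXiv:2402.13572.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped transformers learn to implement multi-step gradient descent for in-context learning? ICML, 2024.
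- J. Geiping et al. Scaling up test-time compute with latent reasoning: A recurrent depth approach. 2025.
- A. Giannou et al. Looped transformers as programmable computers. ICML, 2023.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.
- Y. Li, K. Sreenivasan, A. Giannou, D. Papailiopoulos, S. Oymak. Dissecting chain-of-thought. NeurIPS, 2023.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- O. Press, L. Wolf. Using the output embedding to improve language models. EACL, 2017.
- X. Tian, X. Shen. Statistical gains from looped estimation under parameter budgets. arXiv:2609.25778, 2026.
- A.-J. van der Veen. Analytical method for blind binary signal separation. IEEE Trans. Signal Process., 1997.
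- H. Yang, J. Huang, Z. Wang, B. Mirzasoleiman. Learning to extrapolate in depth with looped transformers. arXiv:2610.14456, 2026.
- L. Yang, K. Lee, R. Nowak, D. Papailiopoulos. Looped transformers are better at learning learning algorithms. ICLR, 2024.

## A Technical Proofs

**Notation.** We identify a binary vector with its support and write $\hat s=s/\|s\|_2$. The $i$-th row of $W$ is $W_{i:}$, and $\mathbb E_W$ averages over all weight matrices. The standard Gaussian density is $\phi$. We put $\kappa=\phi(\theta)/p$, so that $\theta\le\kappa\le2\theta$ and $\theta=\Theta(\sqrt{\log d})$. The dimension $d$ is always sufficiently large. Multiplicative constants $C$ may depend on $\gamma$ and on other parameters declared bounded. Exponents written as $d^{O(1)}$ are absolute.

We repeatedly use two facts about a fixed nonempty set $s$. The set $G_W(s)$ has law $\nu_0$, and it depends only on the columns of $W$ indexed by $s$.

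### A.1 Two Lemmas on Reused Weights

A **run** is a random list $S_1,\dots,S_N$ of subsets of $[d]$, generated according to a fixed plan. Each $S_a$ is of one of two kinds:

- a *fresh* set, drawn from $\nu_0$ independently of everything else;
- a *computed* set $G_W(S_b)$, where $W$ is one of the weight matrices and $b<a$. We call $b$ its parent.

No index is a parent twice. We assume $N=O(d^{1/10})$ and put $\varepsilon=N^2k^2/d$, so that

$$
1/d\le\varepsilon=O(d^{-3/5}).
$$

Given a list of sets, let $w_i$ count the members that contain $i$. The **excess** of the list is $\sum_i(w_i-1)_+$. The list is **$r$-bad** if its excess is at least $r$ or some member has fewer than $k/2$ elements.

**Lemma A.1.** *Let $1\le r\le k^{1/3}$ be an integer.*

*(a) A run is $r$-bad with probability at most $C\varepsilon^r$.*

*(b) Fix $A\subset[d]$ with $|A|\le4$, and mark a bounded number of sets that are not parents. Let $\Psi$ be the product of $p^{-|A|}\mathbf 1[A\subset S]$ over the marked sets $S$. For bounded $r$,*

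$$
\mathbb E\big[\Psi\cdot\mathbf 1[\text{the unmarked sets are $r$-bad}]\big]\le C\varepsilon^r .
$$

*Proof.* **A Gaussian bound.** Let $Z\in\mathbb R^w$ be centered Gaussian with unit variances and nonnegative correlations. Let $\delta_a$ be the $a$-th off-diagonal row sum of its covariance, and suppose that $\delta=\sum_a\delta_a\le4k^{-1/3}$. The covariance lies between $\operatorname{diag}(1-\delta_a)$ and $\operatorname{diag}(1+\delta_a)$. Hence the density of $Z$ is at most $e^{2\delta}$ times that of independent Gaussians with variances $1+\delta_a$.

The Gaussian hazard rate is at most $\kappa$ on $(-\infty,\theta]$, so $\Pr(\sqrt{1+\delta_a}\,g>\theta)\le pe^{\theta^2\delta_a}$. Therefore

$$
\Pr(Z_a>\theta\text{ for all }a)\le e^{(\theta^2+2)\delta}p^w\le2p^w. \tag{3}
$$

**Comparison with independent sets.** Fix a deterministic list whose parents have size at least $k/2$ and excess $e\le k^{1/3}$. The event that the run equals this list prescribes the fresh sets. For each neuron $i$, it also prescribes the computed steps at which $i$ fires. The prescriptions for different neurons involve different rows, so they are independent.

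For one neuron, the normalized pre-activations at the $n\le N$ computed steps are jointly Gaussian with unit variances. Steps with parents $S,S'$ have correlation in $[0,2|S\cap S'|/k]$. The sum of the off-diagonal correlations is therefore at most $2e(e+1)/k\le4k^{-1/3}$, and (3) applies to every subvector.

A prescription with $w\ge2$ firings has probability at most $2p^w$. One with a single firing has probability at most $p$. By Bonferroni's inequality and (3), one with no firing has probability at most $1-np+N^2p^2$. Each of these bounds is at most $\lambda(w)p^w(1-p)^{n-w}$, where

$$
\lambda(0)=1+2N^2p^2,\qquad\lambda(1)=1+2Np,\qquad\lambda(w)=3\quad(w\ge2).
$$

The function $\lambda$ is nondecreasing, so we may count the fresh sets in $w_i$ as well. This gives

$$
\Pr(\text{run}=\text{list})\le\nu_0^{\otimes N}(\text{list})\cdot\Lambda,\qquad\Lambda=\prod_{i=1}^d\lambda(w_i). \tag{4}
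$$

Write $\mathbb E_0$ for expectation under $\nu_0^{\otimes N}$, under which the $w_i$ are independent $\mathrm{Binomial}(N,p)$ variables. Since $Np/\varepsilon\le1$,

$$
\mathbb E_0\big[\lambda(w_i)\varepsilon^{-(w_i-1)_+}\big]\le1+4N^2p^2+3N^2p^2/\varepsilon\le1+7/d. \tag{5}
$$

Consequently, $\mathbb E_0[\Lambda\,\mathbf 1[\text{excess}\ge r]]\le C\varepsilon^r$.

Similarly $\mathbb E_0\lambda(w_i)^2\le1+CN^2p^2$, so $\mathbb E_0\Lambda^2\le C$. Cauchy–Schwarz and the Chernoff bound then give

$$
\mathbb E_0\big[\Lambda\,\mathbf 1[\text{some set has size}<k/2]\big]\le CN\exp(-k/16)\le\varepsilon^r. \tag{6}
$$

**Part (a).** Stop at the first index at which the list becomes $r$-bad. All parents in this prefix satisfy the assumptions of (4). The possible stopped prefixes are disjoint events, and extending a prefix can only increase $\Lambda$. The probability is thus at most $\mathbb E_0[\Lambda\,\mathbf 1[r\text{-bad}]]\le C\varepsilon^r$.

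**Part (b).** Put $r_1=\lfloor k^{1/3}\rfloor$. Since $\Psi$ is polynomially bounded, part (a) shows that runs whose unmarked sets are $r_1$-bad contribute $d^{-\omega(1)}$.

On the remaining runs, (4) applies. Bound the indicator by $\varepsilon^{r-e'}$, where $e'$ is the excess of the unmarked sets. The expectation $\mathbb E_0[\Psi\Lambda\varepsilon^{-e'}]$ factors over neurons. By (5), a neuron outside $A$ contributes at most $1+7/d$. For a neuron in $A$, use $\lambda\le3$. Its factor in $\Psi$ has mean one and is independent of the unmarked sets, so it contributes at most $3(1+7/d)$. The product is bounded. ∎

The next lemma says that the network forgets its early states, whatever the sharing pattern. Its proof centers each transition and counts the terms that survive, as in the trace method for random graphs (see, for example, Bordenave, 2020).

**Lemma A.2.** *Fix a sharing pattern, an integer $1\le\ell\le T$, and a bounded even integer $R$ with $\ell R/2\le k^{1/3}$. Put $N=R(T+1)$. Let $F$ be one of the following:*

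*(a) $F(x)=\psi(z(x))$, for a fixed $\psi$ with values in $[-1,1]$;*

*(b) $F(x)=p^{-|A|}\mathbf 1[A\subset s^T(x)]$, with $|A|\le4$ and $\ell\le2$.*

*Let $m_\ell$ be the mean of the same statistic, for the same weights, when $s^{T-\ell+1}$ is replaced by a fresh set. For independent $x_1,\dots,x_R\sim\nu_0$ and any fixed function $\omega$ with values in $[-1,1]$,*

$$
\Big|\mathbb E_W\mathbb E_{x_1,\dots,x_R}\Big[\omega(x_1,\dots,x_R)\prod_{a=1}^R\big(F(x_a)-m_\ell\big)\Big]\Big|\le C(4\varepsilon)^{\ell R/2}.
$$

*Proof.* Put $K_t(s,s')=\mathbf 1[s'=G_{W_t}(s)]$, and let $f(s^T)$ denote the statistic as a function of the last state. With $s^0=x$,

$$
F(x)-m_\ell=\sum_{s^1,\dots,s^T}\ \prod_{t\le T-\ell}K_t(s^{t-1},s^t)\prod_{t>T-\ell}\big(K_t(s^{t-1},s^t)-\nu_0(s^t)\big)\,f(s^T). \tag{7}
$$

Indeed, the first centered factor produces the difference between the true law of $s^{T-\ell+1}$ and $\nu_0$. This signed measure has mass zero, so the later centerings have no effect.

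Multiply $R$ copies of (7) and take $\mathbb E_W$ term by term. Call a set *read* if its columns are used. These are all the sets in case (a), and all but the $R$ last states in case (b).

Consider the $\ell R$ sets that are inputs to centered factors. Suppose that one of them is nonempty and disjoint from every other read set. Its factor is then independent of all other factors and has mean zero, so the term vanishes. In a surviving term, therefore, either some read set is empty or each of these $\ell R$ sets meets another read set. In the second case $\sum_{i:w_i\ge2}w_i\ge\ell R$, so the excess is at least $\ell R/2$. In both cases the read sets are $(\ell R/2)$-bad.

On the surviving terms, bound $|\omega|$ by $1$ and $|K_t-\nu_0|$ by $K_t+\nu_0$. Expanding gives $2^{\ell R}$ products. Together with the input law, each is the probability mass function of a run. Apply the corresponding part of Lemma A.1 to each. ∎

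### A.2 Proof for Theorem 3.1

Let $\nu_t$ be the law of $s^t$ for the given $W$, and write $\nu_t[A]=\Pr_x(A\subset s^t)$. In Lemma A.2(b), we have $m_1=1$. Because the matrix is shared, we also have $m_2=p^{-|A|}\nu_1[A]$.

Take $R=500$ and $\omega=1$, and apply Markov's inequality and a union bound. With high probability, for all $|A|\le4$,

$$
\big|p^{-|A|}\nu_T[A]-1\big|\le d^{-0.29}, \tag{8}
$$

$$
p^{-|A|}\big|\nu_T[A]-\nu_1[A]\big|\le d^{-0.59}. \tag{9}
$$

For $T=1$, (9) is trivial.

With high probability $\|W\|_2\le3\sqrt d$, so no label is clipped. For $B$ large enough, all moments of $z$ of order at most four can then be estimated to the inverse polynomial accuracy needed below. This takes polynomially many statistical queries or, by Hoeffding's inequality, polynomially many examples.

**Lemma A.3 (Columns).** *With high probability over $W$, the following holds for every law $\nu$ on $\{0,1\}^d$ that satisfies (8). Let $s\sim\nu$ and $z=Ws$. For each constant $a$ there is a constant $b$ such that the moments of $z$ of order at most four, given to accuracy $d^{-b}$, yield in polynomial time a matrix $\widehat W$ with $\|\widehat W-W\Pi\|_2\le d^{-a}$. The permutation matrix $\Pi$ depends only on $W$.*

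*Proof.* We first compare $L^2(\nu)$ with $L^2(\nu_0)$. Put $\xi_i=(s_i-p)/\sqrt{p(1-p)}$. Consider

$$
q=\sum_{|A|\le2}c_A\prod_{i\in A}\xi_i,\qquad\mathbb E_{\nu_0}q^2=\sum_Ac_A^2=1.
$$

Form $\bar q$ by replacing each $c_A$ with $|c_A|$ and each $\xi_i$ with $\xi_i+\beta$, where $\beta=2\sqrt{p/(1-p)}$. As a polynomial in $s$, $\bar q$ has coefficients that dominate the absolute values of those of $q$. Expansion in the orthonormal basis gives

$$
\|\bar q\|_{L^2(\nu_0)}\le C(1+\beta\sqrt d)^2\le Ck.
$$

Applying (8) to each monomial of $q^2$, we obtain

$$
|\mathbb E_\nu q^2-1|\le d^{-0.29}\,\mathbb E_{\nu_0}\bar q^2\le Ck^2d^{-0.29}\le\tfrac12. \tag{10}
$$

With high probability, the matrix $W$ has the following properties:

- $d^{-1}\le\sigma_{\min}(W)\le\|W\|_2\le3\sqrt d$. The lower bound uses $\Pr(\sigma_{\min}(W)\le u/\sqrt d)=O(u)$ (Edelman, 1988).
- $|W_{2n}|\ge d^{-2}$ for every $n$.
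- The independent Cauchy variables $W_{1n}/W_{2n}$ are pairwise at least $d^{-3}$ apart.

For symmetric $Q$, put $M=W^\top QW$. On binary vectors,

$$
z^\top Qz=\sum_nM_{nn}s_n+2\sum_{n<l}M_{nl}s_ns_l .
$$

The change of basis between monomials in $s$ and in $\xi$ is polynomially conditioned. Hence (10) implies

$$
\mathbb E_\nu(z^\top Qz)^2\ge d^{-O(1)}\|Q\|_F^2. \tag{11}
$$

For $a=1,2$, define

$$
Q_a=W^{-\top}\operatorname{diag}(W_{a1},\dots,W_{ad})\,W^{-1}.
$$

Since $s_n^2=s_n$, we have $z^\top Q_az=z_a$. By (11), $Q_a$ is the unique least-squares solution. Its normal equations are polynomially conditioned and involve only third and fourth moments. Next,

$$
Q_2^{-1}Q_1=W\operatorname{diag}(W_{1n}/W_{2n})\,W^{-1}.
$$

Each eigenvector $v$ is a multiple of a column of $W$, and that column equals $v\cdot v_2/(v^\top Q_2v)$. Order the columns by their eigenvalues, which defines $\Pi$.

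All matrices inverted here, the eigenvector matrix, the reciprocal eigenvalue gaps and the reciprocal denominators have polynomial bounds. Perturbation of linear systems and of simple eigenvectors therefore amplifies a sufficiently small moment error by at most $d^{O(1)}$. ∎

Apply Lemma A.3 with $a=20$. The next lemma identifies the pair correlations of the last hidden state. Put $\Gamma=WW^\top/\sqrt d$.

**Lemma A.4 (Correlations).** *With high probability, for all $i\ne l$,*

$$
\Big|\frac{\sqrt d}{\kappa^2}\,\mathbb E_{s\sim\nu_T}\Big[\Big(\frac{s_i}p-1\Big)\Big(\frac{s_l}p-1\Big)\Big]-\Gamma_{il}\Big|\le d^{-\gamma/3}.
$$

*Proof.* By (9), replacing $\nu_T$ with $\nu_1$ changes the left side by $O(d^{-0.09})=o(d^{-\gamma/3})$. Under $\nu_1$, the expectation equals

$$
Z=\mathbb E_x\big[\chi(\langle W_{i:},\hat x\rangle)\,\chi(\langle W_{l:},\hat x\rangle)\big],\qquad\chi(u)=p^{-1}\mathbf 1[u>\theta]-1.
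$$

We condition $x$ on $|x|\ge k/2$, which changes $Z$ by $d^{-\omega(1)}$.

Expand $\chi=\sum_{a\ge1}\chi_ah_a$ in orthonormal Hermite polynomials. Then $\chi_a=\kappa\,\mathrm{He}_{a-1}(\theta)/\sqrt{a!}$. In particular, $\chi_1=\kappa$, $|\chi_a|\le C_a\theta^a$ and $\sum_a\chi_a^2\le1/p$. The corresponding expansion $Z=\sum_{a,b\ge1}Z_{ab}$ is orthogonal with respect to the two Gaussian rows, and

$$
\mathbb E_WZ_{ab}^2=\chi_a^2\chi_b^2\,\mathbb E\rho^{a+b},\qquad\rho=\langle\hat x,\hat x'\rangle\in[0,1],
$$

where $x'$ is an independent copy of $x$. Before conditioning, $|x\cap x'|$ is binomial with mean $k^2/d\le1$. Hence $\mathbb E\rho^n\le C_nk^{2-n}/d$.

Put $n_0=\lceil12/\gamma\rceil$ and split the expansion into three parts.

*Terms with $a+b\ge n_0$.* Their sum has second moment at most $p^{-2}\mathbb E\rho^{n_0}\le d^{-10}$. It exceeds $1/d$ in absolute value with probability at most $d^{-8}$.

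*Terms with $3\le a+b<n_0$.* Their sum is a Gaussian polynomial of bounded degree with $L^2$ norm at most $C\theta^{n_0}(kd)^{-1/2}$. Hypercontractivity states that $\|f\|_q\le(q-1)^{n/2}\|f\|_2$ for a Gaussian polynomial of degree $n$ and $q\ge2$ (O'Donnell, 2014). With $q=\log d$, it shows that this sum is at most $(\log d)^C(kd)^{-1/2}$ with probability $1-d^{-8}$.

*The leading term.* By exchangeability, $\mathbb E\hat x\hat x^\top=(1/d-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$ with $0\le\alpha\le4k/d^2$. With high probability, every row sum of $W$ is $O(\sqrt{d\log d})$. Thus

$$
Z_{11}=\kappa^2\big(\langle W_{i:},W_{l:}\rangle/d+O(k\log d/d)\big).
$$

After multiplication by $\sqrt d/\kappa^2$, each error is $o(d^{-\gamma/3})$. A union bound over pairs completes the proof. ∎

The **fingerprint** of a row is the decreasing list of its $r=\lceil\log d\rceil$ largest off-diagonal entries. It does not depend on the order of those entries, and it is 1-Lipschitz in the maximum norm.

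**Lemma A.5 (Matching).** *With high probability, the fingerprints of any two distinct rows of $\Gamma$ differ by more than $\delta=4d^{-\gamma/3}$ in the maximum norm.*

*Proof.* Fix $i\ne l$, and define $\tau$ by $\Pr(g>\tau)=\log^3d/d$. Reveal $W_{i:}$, $W_{l:}$ and all the entries $\Gamma_{in}$. Except with probability $d^{-\omega(1)}$, the following hold:

- Both rows of $W$ have squared norm $d+O(\sqrt d\log d)$.
- Every off-diagonal entry in row $i$ of $\Gamma$ has absolute value at most $\log d$.
- At least $r$ of these entries exceed $\tau$.

The last statement is a Chernoff bound. Given $W_{i:}$, the entries are independent, and the expected count is $(1+o(1))\log^3d$.

Conditionally on what has been revealed, the entries $\Gamma_{ln}$ with $n\notin\{i,l\}$ are independent Gaussians. Their means are $O(\log^2d/\sqrt d)$ and their variances are $1+O(\log d/\sqrt d)$. On $[\tau-\delta,\infty)$, their densities are therefore at most $2\phi(\tau)\le\log^4d/d$.

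If the two fingerprints are within $\delta$, then at least $r-1$ of these entries lie within $\delta$ of one of $r$ revealed numbers, each exceeding $\tau$. This has probability at most

$$
\big(d\cdot2r\delta\cdot\log^4d/d\big)^{r-1}=d^{-\omega(1)}.
$$

Take a union bound over pairs. ∎

**Proof for Theorem 3.1.** The first two moments of $\widehat W^{-1}z$ give those of $\Pi^\top s^T$ to accuracy $O(d^{-13})$. By Lemma A.4, the learner obtains the off-diagonal entries of $\Pi^\top\Gamma\Pi$ to accuracy $(1+o(1))d^{-\gamma/3}$. It also obtains $\Gamma$ from $\widehat W\widehat W^\top/\sqrt d$, to accuracy $d^{-19}$.

The estimated fingerprints of corresponding rows are within $2d^{-\gamma/3}$ of each other. By Lemma A.5, all other pairs are farther apart. Nearest-neighbor matching therefore returns $\Pi$, and $\widetilde W=\widehat W\Pi^\top$ satisfies $\|\widetilde W-W\|_2\le d^{-20}$.

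It remains to compare trajectories. Call $x$ *stable* if, for all $i$ and all $t\le d^{1/10}$, the state $s^t$ is nonempty and $\langle W_{i:},\hat s^t\rangle$ is more than $d^{-20}$ away from both $\theta$ and $0$. For stable $x$, induction on $t$ shows that $W$ and $\widetilde W$ produce the same states and the same output signs. Their outputs differ by at most $d^{-19}$.

To bound the measure of unstable inputs, reveal the columns of $W$ as the trajectory uses them. The state $s^t$ is determined by $x$ and the columns indexed by $s^0\cup\dots\cup s^{t-1}$. If $s^t$ contains an index outside this union, the corresponding column is still an independent Gaussian vector. In that case $\langle W_{i:},\hat s^t\rangle$ has conditional density at most $\sqrt d$.

If some state contains no new index, the run is $10$-bad. By Lemma A.1(a), this has probability $O(d^{-6})$. A union bound over $i$ and $t$ now gives $\Pr_{W,x}(x\text{ is unstable})=O(d^{-6})$. By Markov's inequality, with high probability the unstable inputs have measure at most $d^{-4}$. ∎

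### A.3 Proof for Theorem 3.2

**A hidden permutation.** Let $P$ be a uniformly random permutation matrix, independent of the weights. We claim that $x\mapsto z(Px)$ has the same law as $x\mapsto z(x)$.

If $W_1$ is unshared, replace it with $W_1P$. If $W_{T+1}$ is unshared, replace it with $W_{T+1}P$, and replace every other matrix $W$ with $P^\top WP$. In the second case, the identity $G_{P^\top WP}(s)=P^\top G_W(Ps)$ shows that the new states are $P^\top s^t(Px)$.

In both cases, the new network computes $z(Px)$, has the same sharing pattern, and has weights with the original law. We may therefore take $z(Px)$ as the target and reveal everything except $P$.

**A bound for all queries.** Let $F=\psi\circ z$ with $|\psi|\le1$, and put $F_0=F-m_j$, with $j$ as in (2). The *type* of a pair $(x,x')$ is $(|x|,|x'|,|x\cap x'|)$. Define

$$
\sigma_\psi^2=\sum_{\text{types }u}\Big|\mathbb E_{x,x'}\big[\mathbf 1[(x,x')\text{ has type }u]\,F_0(x)F_0(x')\big]\Big|.
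$$

The pair $(Px,Px')$ is uniform among the pairs of its type. So is a sample from $\nu_0^{\otimes2}$ conditioned on that type. Consequently, for every $\varphi:\{0,1\}^d\to[-1,1]$ that does not depend on $P$,

$$
\mathbb E_P\big(\mathbb E_x\varphi(x)F_0(Px)\big)^2\le\sigma_\psi^2. \tag{12}
$$

Here $\varphi$ may depend on the weights.

Apply Lemma A.2(a) with $\ell=j$, $R=4$, and $\omega$ the product of two type indicators. Each summand of $\sigma_\psi^2$ has second moment at most $C(4\varepsilon)^{2j}\le d^{-j}$. There are at most $(d+1)^3$ types, so

$$
\mathbb E_W\sigma_\psi^2\le(d+1)^3d^{-j/2}. \tag{13}
$$

**The oracle.** Suppose that the label takes $M\le d^{j/20}$ values. For the labels of Section 2.1, $M\le d^{4B+9}$, so it suffices to take $j_0=20(4B+9)$.

Let $F^{I,y}(x)$ indicate that the label of $z(x)$ at $I$ equals $y$, and let $m_j^{I,y}$ be the corresponding mean from Lemma A.2. The *reference answer* to a query $\varphi$ is

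$$
\mathbb E_I\sum_y m_j^{I,y}\,\mathbb E_x\varphi(x,I,y).
$$

It does not depend on $P$. The oracle returns it whenever it is within tolerance, and returns the true expectation otherwise.

Fix the learner's random bits and run it on reference answers. The resulting queries and hypothesis $h$ do not depend on $P$. By (12), (13) and Minkowski's inequality, each reference answer has mean squared error at most $M^2(d+1)^3d^{-j/2}$. The probability that any of them is invalid is therefore at most

$$
d^{j/10}\cdot d^{j/5}\cdot M^2(d+1)^3d^{-j/2}=O(d^{3-j/10})=o(1).
$$

With high probability, the actual interaction thus produces this same $h$.

**Failure of the hypothesis.** Take $F=\operatorname{sign}z_1$. By (12) and (13), with high probability

$$
\mathbb E_x\big[h(x)F(Px)\big]=m_j\,\mathbb E_xh+o(1),\qquad\mathbb E_xF=m_j+o(1).
$$

Finally, expand $\mathbb E_W(\mathbb E_xF)^2$ over pairs of trajectories. A term vanishes if the first trajectory's last state is nonempty and disjoint from all other states, because its output sign is then independent of the rest and symmetric. Lemma A.1(a) gives $\mathbb E_W(\mathbb E_xF)^2\le C\varepsilon$. Hence $m_j=o(1)$ with high probability, and the accuracy of $h$ is at most $1/2+o(1)$. ∎

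### A.4 Proof for Theorem 4.1

The functions $\xi_A=\prod_{i\in A}(x_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis of $L^2(\nu_0)$, and $|\xi_A|\le d^{|A|/2}$. For $A\ne\emptyset$, we have $\mathbb E_x[\xi_AF]=\mathbb E_x[\xi_A(F-m_j)]$. Lemma A.2(a), with $\ell=j$ and $R=2$, gives

$$
\mathbb E_W\big(\mathbb E_x\xi_AF\big)^2\le d^{|A|}\cdot C(4\varepsilon)^j\le d^{|A|-j/2}.
$$

Summing over $1\le|A|\le j/10$ gives at most $(d+1)^{j/5}d^{-j/2}\le d^{-j/4}$. ∎

### A.5 Proof for Theorem 4.2

**Part (i).** The law $\nu_0$ satisfies (8). Apply Lemma A.3 to the observed inputs $Ex$. This yields $E\Pi$ to any prescribed inverse polynomial accuracy, where $\Pi$ depends only on $E$.

Inverting this matrix gives the moments of $\Pi^\top z$. It also gives $\Pi^\top x$ for a test input, exactly after rounding. The vectors $\Pi^\top x$ and $\Pi^\top z$ are the input and output of the vanilla loop with matrix $\Pi^\top W\Pi$, which is again standard Gaussian. Apply Theorem 3.1 to this loop, and multiply its prediction by the estimate of $E\Pi$.

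**Part (ii).** Reveal $E$, so that the learner effectively sees $x$. Replacing $(W,E')$ with $(P^\top WP,\,E'P)$ preserves their law and changes the target from $E'z(x)$ to $E'z(Px)$.

Condition on $E'$. The label and $\operatorname{sign}(E'z)_1$ are then fixed functions of $z$ and $I$, and the sign is an odd function of $z$. These are the only properties used in Appendix A.3 after the hidden permutation is introduced, so the rest of that proof applies. ∎
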